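# Can Faster Agents Repair Communication Failures?

Claude

*Autonomous unpublished manuscript*

**Abstract.** When an agent in an identical-interest game loses sight of even one weakly coupled agent, log-linear learning can settle on arbitrarily poor states. We ask whether the damage can be undone, for an arbitrary pattern of failed links, simply by letting hidden agents revise more often. Suppose that welfare lies in $[0,1]$ with optimum $1$, that the actions hidden from any one agent affect it by at most $\epsilon$, and that agents assume the best about what they cannot see. Suppose also that at least two agents are visible to everyone, that all such agents keep the base revision rate, and that no agent is slower. We identify a set of *exposed* failures, determined by the pattern alone, and prove a sharp threshold as the inverse temperature $\beta$ grows. If in every exposed failure the hidden agent is at least $e^{\beta\epsilon}$ times faster than the agent that lost sight of it, then all stochastically stable states have welfare at least $1-\epsilon$, however large the game. If a single one of these ratios has a smaller exponent, then in some game they all have welfare below $3\epsilon$. Hence a pattern admits such a repair exactly when its exposed failures form no directed cycle. We also classify the patterns that need no repair.

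## I. Introduction

Log-linear learning is a standard way to make a team of agents optimize a common objective. Agents revise their actions one at a time, each choosing a noisy best response, and as the noise vanishes the team spends almost all of its time at an optimum [1], [2]. The guarantee presumes that every agent can see what the others are doing.

Brown, Borowski, and Marden [3] showed how much depends on this presumption. In their model, an agent who cannot see a teammate condenses its possible payoffs into a *proxy payoff*. Suppose that Player 2 can change the objective by at most $\epsilon$. If Player 2 is hidden from Player 1, there are games in which every reasonable choice of proxy leads to nearly worthless stable states [3, Theorem 10]. Yet if Player 2 is hidden from everybody, and everybody uses the largest possible payoff as a proxy, at most $\epsilon$ is lost [3, Theorem 12]. They call this an informational paradox.

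Both results have all agents revising equally often. With perfect communication this is an innocent convention, since revision rates have no effect on the stationary distribution. After a failure it is no longer innocent. Consider the following game, in which Player 1 picks the row, Player 2 picks the column, Player 3 picks the matrix, and all receive the displayed payoff:

$$
\begin{array}{c|cc} & A & B\\ \hline A & 1 & 1-\epsilon\\ B & 1-\epsilon & 1\end{array}
\qquad\qquad
\begin{array}{c|cc} & A & B\\ \hline A & 1-\epsilon & 1-\epsilon\\ B & 1-\epsilon & 1-\epsilon\end{array}
$$

If Player 1 cannot see Player 2, the two rows look alike to her, so she keeps knocking the left matrix off its diagonal. Player 3 witnesses each mismatch and is then willing to move right. Now let Player 2 revise $e^{\beta c}$ times as often as the others, where $\beta$ is the inverse temperature. Roughly speaking, the mismatches caused by the failure then occupy a fraction $e^{-\beta c}$ of the time. Ordinary noise already causes mismatches for a fraction $e^{-\beta\epsilon}$ of the time. This suggests that the failure disappears into the noise once $c\ge\epsilon$.

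It is far from clear that this reasoning survives in large games, where small errors accumulate, or under many failures, where the fast agents may themselves be unable to see each other. We therefore ask:

1. How much faster must hidden agents be?
2. Which patterns of failures can be repaired by speeding them up?
3. Which patterns need no repair?

Our main contribution is an exact answer to all three questions for identical-interest games in which agents use the maximum as their proxy and at least two agents are visible to everyone. The key notion is that of an *exposed* failure: $k$ is hidden from $j$, and a third agent whose behavior matters observes them both (Definition 2).

In Section III, Theorem 3 shows that a rate ratio of $e^{\beta\epsilon}$ across each exposed failure limits the loss to $\epsilon$, regardless of the numbers of agents and actions. For the single failure studied in [3], it restores exactly the nominal stable states. Theorem 4 shows that the exponent $\epsilon$ is necessary for every exposed failure of every pattern, provided that no agent is slower than those whom everyone sees. Corollary 5 concludes that a repair by speeding up exists if and only if the exposed failures form an acyclic digraph.

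In Section IV, Theorem 6 classifies the patterns that are resilient at equal rates. The two sides of the informational paradox are special cases. Section V shows that the repair depends on using the maximum and on identical interests, and gives a guarantee at positive noise for a smoothed maximum.

**Related work.** The perturbation bounds of Candogan, Ozdaglar, and Parrilo [4], used in [3], deteriorate with the number of action profiles. Later work obtains guarantees for denied observations when the objective is submodular, through utility design [5], [6] or the choice of temperature [7]. Muralidharan, Yan, and Mostofi [8] also drown communication errors in the noise, but they do so by making link outages exponentially rare in $\beta$; our links never work. Unequal revision rates have been used to accelerate convergence under perfect communication [9].

Learning with proxies is closely related to partially collapsed Gibbs sampling. There it is known that a marginalized update is harmless if the omitted variables are redrawn before anything conditions on them [10], [11]. That principle motivates our positive result, but it concerns a prescribed order of updates, which independent clocks do not respect. Our counterexamples borrow from [3] the idea of a staircase along which small losses add up.

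## II. Model

### A. Games and communication failures

There are players $\mathcal I=\{1,\dots,n\}$ with finite nonempty action sets $\mathcal A_i$, and $\mathcal A=\prod_i\mathcal A_i$. Every player's utility is the welfare function $W:\mathcal A\to[0,1]$, which has maximum $1$. For $S\subseteq\mathcal I$, we write $a_S$ for the restriction of $a$ to $S$, and $\mu(a_S)$ for its marginal probability under a distribution $\mu$.

An *observation pattern* specifies the set $O_i\subseteq\mathcal I\setminus\{i\}$ of players that each player $i$ observes. Let $N_i=O_i\cup\{i\}$. Player $k$ is *hidden* from $i$ if $k\notin N_i$.

At profile $a$, player $i$ knows only that her payoff belongs to the list $(W(b):b_{N_i}=a_{N_i})$. Following [3], she obtains a proxy payoff $\tilde U_i(a)$ by applying an *evaluator* $f$ to this list. An evaluator is *acceptable* if it ignores the order of the list and strictly increases when every entry strictly increases. It is *bounded* if its value lies between the least and greatest entries. Unless stated otherwise, all players use the maximum evaluator, so that their proxies are

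$$V_i(a)=\max\{W(b):b_{N_i}=a_{N_i}\}.$$

**Definition 1.** Given a pattern and $\epsilon>0$, let $\mathcal G_\epsilon$ be the class of games, with action sets of any size, in which $V_i(a)-W(a)\le\epsilon$ for all $i$ and $a$.

When one player is hidden, this is the $\epsilon$-inconsequentiality of [3].

### B. Log-linear learning with unequal rates

Player $i$ revises at the rings of an independent Poisson clock of rate $\lambda_i$. At profile $a$ she then chooses $b_i$ with probability

$$p_i(b_i\mid a_{O_i})=\frac{e^{\beta\tilde U_i(b_i,a_{-i})}}{\sum_{b_i'}e^{\beta\tilde U_i(b_i',a_{-i})}}.$$

Let $\nu$ be the unique stationary distribution of this process. Without failures, for any rates, $\nu$ is the Gibbs distribution $\pi(a)\propto e^{\beta W(a)}$.

Except in Theorem 8 and Lemma 9, we take $\lambda_i=e^{\beta c_i}$ for a fixed vector $c$ of *rate exponents*. The model of [3] is $c=0$.

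The Markov chain tree theorem states that $\nu(a)$ is proportional to the sum, over spanning trees directed toward $a$, of the product of the transition rates on the tree [12], [13]. Each rate is asymptotic to a positive constant times $e^{\beta(c_i-r)}$, where $r$ does not depend on $c$. Consequently, as $\beta\to\infty$,

$$\nu(a)\sim \text{const}\cdot e^{\beta\psi_c(a)},\qquad\text{with }\psi_c(a)\text{ continuous in }c.\tag{1}$$

A profile is *stochastically stable* if $\lim_{\beta\to\infty}\nu(a)>0$. We denote the set of such profiles by $\mathrm{SS}(G,c)$.

### C. Assessing a choice of rates

Since the nominal stable states have welfare $1$, the pessimistic and optimistic quality measures of [3] become

$$Q^+(c)=\inf_{G\in\mathcal G_\epsilon}\ \min_{a\in\mathrm{SS}(G,c)}W(a),\qquad Q^-(c)=\inf_{G\in\mathcal G_\epsilon}\ \max_{a\in\mathrm{SS}(G,c)}W(a).$$

Clearly $Q^+\le Q^-$. Our positive results bound $Q^+$ from below, and our negative results bound $Q^-$ from above. The rates may depend on the pattern and on $\epsilon$, but not on the game.

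## III. How fast must a hidden player be?

### A. Only exposed failures matter

**Definition 2.** A player is *public* if all other players observe her; let $M$ be the set of public players. The *core* $C$ is the smallest set that contains $M$ and contains $O_i$ whenever it contains $i$. An ordered pair $(j,k)$ is an *exposed failure* if $k$ is hidden from $j$ and $j,k\in O_l$ for some $l\in C$. The *exposure graph* has an arc $j\to k$ for each exposed failure $(j,k)$.

The core consists of the players whose choices can influence a public player. In the opening example, $(1,2)$ is exposed because Player 3 observes both parties. Our central condition is

$$c_k\ge c_j+\epsilon\qquad\text{for every exposed failure }(j,k).\tag{2}$$

Unless given in the text, proofs appear in the Appendix.

**Theorem 3.** *Suppose that the pattern has a public player $m$ and that $c$ satisfies (2). Then for every game in $\mathcal G_\epsilon$ and every profile $a$, the ratio $\nu(a_{N_m})/\pi(a_{N_m})$ stays between two positive constants as $\beta\to\infty$. Consequently,*

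$$Q^+(c)\ge1-\epsilon.$$

*If some public player observes everyone, then $\mathrm{SS}(G,c)=\arg\max W$ for every $G\in\mathcal G_\epsilon$.*

For instance, let $n\ge3$ and let the only failure be that Player 2 is hidden from Player 1. Speeding up Player 2 by the factor $e^{\beta\epsilon}$ then removes the pathology of [3, Theorem 10] entirely. No link is restored or severed, and no player needs memory.

### B. The threshold is sharp

Define the *lag* of $c$ as

$$\rho=\max_{m\in M}c_m-\min_{i\in\mathcal I}c_i.$$

It measures how far any player has been slowed relative to a public player.

**Theorem 4.** *Suppose that the pattern has at least two public players, and that $c_k<c_j+\epsilon$ for some exposed failure $(j,k)$. Let $\gamma=\max\{0,c_k-c_j\}$. Then*

$$Q^-(c)\le3(\gamma+\rho).$$

The player who witnesses the failure may be far from any public player. The proof relays the disturbance along a chain of observers, and the relay works however much those observers have been sped up.

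### C. Which patterns can be repaired?

Call $c$ a *speed-up* if $c_i\ge0$ for all players and $c_m=0$ for all public players. Speed-ups have zero lag, so for them the two theorems leave no gap.

**Corollary 5.** *Suppose that the pattern has at least two public players.*

1. *A speed-up $c$ has $Q^+(c)\ge1-\epsilon$ if it satisfies (2), and $Q^-(c)<3\epsilon$ otherwise.*
2. *If the exposure graph is acyclic, the least speed-up satisfying (2) is $c_k=\epsilon d_k$, where $d_k$ is the number of arcs on a longest path ending at $k$.*
3. *If the exposure graph has a directed cycle, then $Q^-(c)=0$ for every speed-up and every $\epsilon>0$.*

*Proof.* Part 1 follows from Theorems 3 and 4. For part 2, summing (2) along a path forces $c_k\ge\epsilon d_k$. These values satisfy (2), and they vanish on $M$ because no arc ends at a public player. For part 3, some arc $j\to k$ of the cycle has $c_k\le c_j$, so Theorem 4 applies with $\gamma=\rho=0$. ∎

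One-way and two-way outages are therefore very different. Take four players. If the only failure is that Player 4 is hidden from Player 3, a speed-up restores exact optimality. If Players 3 and 4 are hidden from each other, no speed-up guarantees any positive welfare.

Further failures can break the cycle. In the two-way outage, additionally hide Player 4 from Player 1 and Player 3 from Player 2. The class $\mathcal G_\epsilon$ is unchanged, but nobody now observes both Players 3 and 4. The only exposed failures are $(1,4)$ and $(2,3)$, and $c=(0,0,\epsilon,\epsilon)$ guarantees welfare $1-\epsilon$.

## IV. The informational paradox for general patterns

We now return to equal rates, where we can allow arbitrary acceptable evaluators in the negative result. Call a set of players *complete* if all of its members observe one another.

**Theorem 6.** *Suppose that the pattern has at least two public players, and let $c=0$.*

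1. *If the core is complete, the maximum evaluator gives $Q^+(0)\ge1-\epsilon$.*
2. *If the core is not complete, then for all $\epsilon,\xi>0$ there is a game in $\mathcal G_\epsilon$ in which every stochastically stable state has welfare at most $\xi$, whichever acceptable evaluator each player uses.*

For $n\ge3$, hiding Player 2 from Player 1 alone leaves her in the core, which is then incomplete. Hiding her from everyone removes her from the core, which is then complete. This recovers both sides of the paradox in [3]. It also shows that, at equal rates and with two public players, severing links confers resilience only by leaving a group whose members see each other and nobody else.

## V. What about other proxy payoffs?

### A. Speed alone is not enough

A fast hidden player spends most of her time best responding, which makes the maximum an accurate proxy. The next result shows that this agreement is essential.

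**Proposition 7.** *Let $n\ge3$, let the only failure be that Player 2 is hidden from Player 1, and let $c$ be any speed-up.*

1. *Suppose that Player 1 uses a bounded acceptable evaluator $f$ that commutes with adding a constant to all entries. If $f(S)\ne\max S$ for some list with $\max S-\min S\le\epsilon$, then $Q^-(c)\le\epsilon$.*
2. *Replace $\mathcal G_\epsilon$ by the class of potential games with potential $W$ in which Player 2 can change Player 1's utility by at most $\epsilon$. If Player 1 applies the maximum evaluator to her own utility, then $Q^-(c)\le\epsilon$.*

### B. A guarantee at positive noise

Theorem 3 concerns vanishing noise. For fixed $\beta$, consider the smoothed maximum $f_\beta(S)=\beta^{-1}\log\sum_{s\in S}e^{\beta s}$. Let $L=(n+1)|\mathcal A|$.

**Theorem 8.** *Let $m$ be a public player, $G\in\mathcal G_\epsilon$, $\beta>0$, and $R\ge4L$. Suppose that all players use $f_\beta$, and that $\lambda_k\ge Re^{\beta\epsilon}\lambda_j$ for every exposed failure $(j,k)$. Then for every profile $a$,*

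$$\left|\log\frac{\nu(a_{N_m})}{\pi(a_{N_m})}\right|\le\frac{6L^2}{R}.$$

Thus what a public player sees can be made to follow the failure-free distribution to any relative accuracy. Unlike in Theorem 3, the required rates depend on the size of the game.

## VI. Conclusions

Revision rates are irrelevant to long-run behavior when communication is perfect, but they can decide it once links fail. For identical-interest games with the maximum evaluator and at least two public players, the exposure graph determines whether a speed-up can repair a pattern and how large it must be.

Several questions remain open. We have not classified what can be achieved by slowing players down. Theorem 4 shows that a substantial lag is needed to escape condition (2), but it says nothing once $\gamma+\rho\ge1/3$. We have also not studied convergence times, or how players might discover suitable rates without knowing the pattern.

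## Appendix: Proofs

We write $x\lesssim y$ if $x/y$ is bounded as $\beta\to\infty$ with the game fixed.

### A comparison lemma

The positive results rest on the following lemma. The learning process need not be reversible, and we do not compare it with $\pi$ on full profiles. Instead we compare two flows on a graph whose vertices are the players' views.

**Lemma 9.** *Let $m$ be public and $G\in\mathcal G_\epsilon$. Suppose that for some $K\ge1$ and all $i$ and $a$,*

$$K^{-1}\le\frac{p_i(a_i\mid a_{O_i})}{\pi(a_i\mid a_{O_i})}\le K.$$

*Suppose also that $\lambda_k\ge Re^{\beta\epsilon}\lambda_j$ for every exposed failure $(j,k)$, and that $\kappa:=2L/R<1$. Then for every $a$,*

$$\left|\log\frac{\nu(a_{N_m})}{\pi(a_{N_m})}\right|\le L\log\left(K^2\,\frac{1+\kappa}{1-\kappa}\right).$$

*Proof.* **Step 1: an auxiliary observer.** Add a player $0$ who has a single action, is observed by everyone, and observes exactly the original set $N_m$. Include her in $C$. This changes neither $\nu$ nor $\pi$, and $V_0=V_m$. Choose $\lambda_0>0$ so small that $\lambda_k\ge Re^{\beta\epsilon}\lambda_0$ for all $k\neq0$. Then

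$$l\in C,\quad j,k\in O_l,\quad k\notin N_j\quad\Longrightarrow\quad\lambda_k\ge Re^{\beta\epsilon}\lambda_j.\tag{3}$$

Only the case $l=0$ needs checking. There $j\ne m$ because $k\in N_m$, and $k\ne m$ because $m$ is public. So $j,k\in O_m$, and $(j,k)$ was already exposed.

**Step 2: two circulations.** Consider the Markov chain on $C$ that jumps from $l$ to each $i\in O_l$ at rate $\lambda_i$. It is irreducible: everyone observes $0$, player $0$ observes all of $M$, and the core is reachable from $M$. Let $\theta>0$ be its stationary distribution, and let $\Lambda_l=\sum_{i\in O_l}\lambda_i$. Then

$$\sum_{l\in C:\,i\in O_l}\theta_l\lambda_i=\theta_i\Lambda_i\qquad(i\in C).\tag{4}$$

Let $\nu_i$ be the distribution obtained from $\nu$ by one revision of player $i$. Stationarity says that $\sum_i\lambda_i(\nu_i-\nu)=0$. Moreover, $\nu_i$ and $\nu$ have the same marginal on any set not containing $i$. Hence

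$$\sum_{i\in O_l}\lambda_i\nu_i(a_{O_l})=\Lambda_l\,\nu(a_{O_l}).\tag{5}$$

Form a directed multigraph with vertices $(i,a_{O_i})$, where $i\in C$ and $a\in\mathcal A$. It has at most $L$ vertices. For each $l\in C$, $i\in O_l$, and $b\in\mathcal A$, include an edge $(l,i,b)$ with tail $(i,b_{O_i})$ and head $(l,b_{O_l})$. Give this edge two weights,

$$J(l,i,b)=\theta_l\lambda_i\nu_i(b),\qquad J^*(l,i,b)=\theta_l\lambda_i\pi(b).$$

By (4), the $J$-weight leaving $(i,a_{O_i})$ is $\theta_i\Lambda_i\nu(a_{O_i})$. By (5), the $J$-weight entering it is the same. For $J^*$, both weights equal $\theta_i\Lambda_i\pi(a_{O_i})$. So under either weighting, the weight entering any set of vertices equals the weight leaving it.

We will use the following observation twice:

$(\ast)$ If $b$ and $b'$ differ only in a coordinate $k\in O_l$, then the edges $(l,k,b)$ and $(l,k,b')$ have the same tail.

Ignoring directions, $(\ast)$ shows that all vertices of a given player $l$ are connected. Since everyone observes $0$, the whole graph is connected.

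**Step 3: bundles.** For $i\in O_l$ and an assignment $z$ of actions to $N_i$, let the *bundle* $(l,i,z)$ consist of the edges $(l,i,b)$ with $b_{N_i}=z$. These edges share a tail. Their total weights are $\theta_l\lambda_i\nu(z_{O_i})p_i(z_i\mid z_{O_i})$ under $J$, and $\theta_l\lambda_i\pi(z)$ under $J^*$. Define $h(i,a_{O_i})=\nu(a_{O_i})/\pi(a_{O_i})$. Then every bundle satisfies

$$K^{-1}h(\text{tail})\le\frac{J(\text{bundle})}{J^*(\text{bundle})}\le K\,h(\text{tail}).\tag{6}$$

**Step 4: a cut splits little weight.** Let $X$ be a nonempty proper set of vertices, and let $\Phi>0$ be the $J^*$-weight leaving $X$. The edges crossing the cut in either direction have total $J^*$-weight $2\Phi$. Call a bundle *split* if it has heads both inside and outside $X$. We claim that the split bundles have total $J^*$-weight at most $\kappa\Phi$.

Let $(l,j,z)$ be split. Changing one coordinate at a time, we find extensions $b,b'$ of $z$ that differ in a single coordinate $k\notin N_j$ and give heads on opposite sides of the cut. The heads differ, so $k\in O_l$ and (3) applies. By $(\ast)$, one of the edges $(l,k,b)$ and $(l,k,b')$ crosses the cut; say the first. Definition 1 gives $\pi(z)\le|\mathcal A|e^{\beta\epsilon}\pi(b)$, and therefore

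$$\theta_l\lambda_j\pi(z)\le\frac{|\mathcal A|}{R}\,\theta_l\lambda_k\pi(b)=\frac{|\mathcal A|}{R}\,J^*(l,k,b).$$

Charge the bundle to this crossing edge. The edge and $j$ determine the bundle, so each edge is charged at most $n+1$ times. The total is at most $(L/R)\,2\Phi=\kappa\Phi$, as claimed.

**Step 5: level sets.** Let $h_-<h_+$ be consecutive values of $h$, and take $X=\{h\ge h_+\}$. By Step 4, the bundles all of whose edges leave $X$ have $J^*$-weight at least $(1-\kappa)\Phi$. The bundles having some edge that enters $X$ have $J^*$-weight at most $(1+\kappa)\Phi$. By (6),

$$K^{-1}h_+(1-\kappa)\Phi\le J(\text{leaving }X)=J(\text{entering }X)\le Kh_-(1+\kappa)\Phi.$$

Thus $h_+/h_-\le K^2(1+\kappa)/(1-\kappa)$. The function $h$ takes at most $L$ values, and $\min h\le1\le\max h$ because $h(0,\cdot)$ has mean $1$ under $\pi$. The bound therefore holds for $|\log h|$ at every vertex, and in particular at the vertices of player $0$. ∎

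### Proof of Theorem 3

The sum of $e^{\beta W(b)}$ over profiles with $b_{N_i}=a_{N_i}$ lies between $e^{\beta V_i(a)}$ and $|\mathcal A|e^{\beta V_i(a)}$. So the maximum evaluator satisfies the first hypothesis of Lemma 9 with $K=|\mathcal A|$.

Fix $u>0$ and use the exponents $(1+u)c$. By (2), the rate hypothesis holds with $R=e^{\beta u\epsilon}$, which tends to infinity. By Lemma 9, $\nu(a_{N_m})$ is within constant factors of $\pi(a_{N_m})$, and hence of $e^{\beta(V_m(a)-1)}$. In the notation of (1),

$$\max\{\psi_{(1+u)c}(b):b_{N_m}=a_{N_m}\}=V_m(a)-1.$$

By continuity this identity also holds at $u=0$. Together with (1), it gives the first assertion.

If $a$ is stochastically stable, then $\nu(a_{N_m})$ does not tend to zero, so $V_m(a)=1$ and $W(a)\ge1-\epsilon$. If $N_m=\mathcal I$, then $\nu(a)$ is within constant factors of $e^{\beta(W(a)-1)}$, so the stable states are exactly the maximizers of $W$. ∎

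### Staircase games

All of our counterexamples have the following shape. Two public players $m$ and $m'$ choose *positions* $s,t\in\{0,\dots,T\}$, respectively. Players may be given further variables. A player with several variables chooses them jointly, and a player with none has a single action.

Let $A_t$ be the set of profiles with positions $(t,t)$. For $t<T$, let $B_t$ be the set with positions $(t+1,t)$. Let $Z$ contain all remaining profiles, and set $W=0$ on $Z$. Apart from moves to and from $Z$, positions can change only along the chain

$$A_0\overset{m}{\longleftrightarrow}B_0\overset{m'}{\longleftrightarrow}A_1\overset{m}{\longleftrightarrow}\cdots\overset{m'}{\longleftrightarrow}A_T.$$

Given a step $\delta>0$ and a *floor* $w\in(0,1)$, put $v_t=1-t\delta$, and let $T$ be the largest integer with $v_T>w$. Then $v_T\le w+\delta$. In each game below, the maximum of $W$ on $A_t$ is $v_t$.

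Write $F(E,E')$ for the stationary rate of transitions from $E$ to $E'$. The flow into any set equals the flow out of it. In particular, suppose that the process jumps into $E$ at rate at least $x$ from each state of $H\setminus E$, and leaves $E$ at rate at most $x'$ from each state of $E$. Then

$$\nu(H)\le(1+x'/x)\,\nu(E).\tag{7}$$

**Lemma 10.** *Suppose that $\lambda_m,\lambda_{m'}\ge1$, and that for some $\alpha<\alpha'$ and all $t<T$:*

- *(a) $F(A_t,B_t)\gtrsim\lambda_me^{-\beta\alpha}\nu(A_t)$;*
- *(b) $F(B_t,A_{t+1})\gtrsim\lambda_{m'}\nu(B_t)$;*
- *(c) $F(A_{t+1},B_t)\lesssim\lambda_{m'}e^{-\beta\alpha'}$;*
- *(d) $F(\mathcal A\setminus Z,Z)=o(e^{-\beta\alpha})$.*

*Then every stochastically stable state lies in $A_T\cup Z$, and so has welfare at most $w+\delta$.*

*Proof.* Balancing the flows of the part of the chain from $A_{t+1}$ onward gives

$$F(B_t,A_{t+1})\le F(A_{t+1},B_t)+F(\mathcal A\setminus Z,Z).$$

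By (b), (c), and (d), it follows that $\nu(B_t)=o(e^{-\beta\alpha})$. Balancing the part from $B_t$ onward gives

$$F(A_t,B_t)\le\lambda_m\nu(B_t)+F(\mathcal A\setminus Z,Z).$$

By (a) and (d), it follows that $\nu(A_t)\to0$. Since (a) forces $\alpha\ge0$, also $\nu(B_t)\to0$. ∎

### Proof of Theorem 4

We may assume that $3(\gamma+\rho)<1$. Multiplying all rates by a common factor does not change $\nu$, so we may also assume that $\min_ic_i=0$. All rates are then at least $1$, and public players have rates at most $e^{\beta\rho}$. Choose $\eta\in(\gamma,\epsilon]$ such that the floor $w=3\rho+2\eta+\gamma$ is less than $1$, and choose $\delta\in(0,\eta-\gamma)$.

**The game.** Since $(j,k)$ is exposed, there is a sequence $l_0,\dots,l_r$ with $l_0\in M$, with $l_{q+1}\in O_{l_q}$ for $q<r$, and with $j,k\in O_{l_r}$. Take a shortest such sequence. Let $m=l_0$, and let $m'$ be another public player.

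By minimality, $l_1,\dots,l_r$ are distinct and not public. If $r\ge1$, then $l_2,\dots,l_r$ are hidden from $m$, and so is at least one of $j$ and $k$. (If $m=j$, this player is $k$. Otherwise $m\notin\{j,k\}$, since $k$ is not public, and minimality gives $\{j,k\}\not\subseteq O_m$.)

Give $j$ and $k$ bits $x_j$ and $x_k$. For $1\le q\le r$, give $l_q$ a separate bit $y_q$. Define $y_{r+1}=x_j+x_k \bmod 2$. For each $0\le q\le r$, player $l_q$ observes $y_{q+1}$ and cannot change it. Let $g=0$ if $y_q\equiv s\pmod2$ for all $1\le q\le r+1$, and let $g=1$ otherwise. Set

$$W=v_t-\eta g\ \text{ on }A_t,\qquad W=v_t-\rho-\eta-\eta g\ \text{ on }B_t.$$

Outside $Z$ we have $W\ge v_T-\rho-2\eta>2\rho+\gamma$. Positions are public and $\eta\le\epsilon$, so the game belongs to $\mathcal G_\epsilon$.

**The proxies.** We use three facts.

1. Player $j$'s proxy does not depend on $x_j$. Indeed, $k$ is hidden from $j$, and flipping both $x_j$ and $x_k$ preserves $W$.
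2. Player $m$'s proxy is given by the formula for $W$ with $g$ replaced by the indicator that $y_1\not\equiv s$. Indeed, the variables hidden from $m$ can give $y_2,\dots,y_{r+1}$ any values.
3. With all other variables fixed, the proxy of $m'$ is larger on $A_{t+1}$ than on $B_t$ by exactly $\rho+\eta-\delta$. Indeed, $g$ does not involve her position.

Put $\alpha=\rho+\gamma$ and $\alpha'=\rho+\eta-\delta>\alpha$. Fact 3 gives conditions (b) and (c) of Lemma 10. Every proxy is $0$ on $Z$ and at least $v_T-\rho-2\eta$ elsewhere. Hence

$$F(\mathcal A\setminus Z,Z)\lesssim e^{\beta\rho}e^{-\beta(v_T-\rho-2\eta)}=o(e^{-\beta\alpha}),$$

which is (d). It remains to prove (a).

**The relay.** Fix $t<T$. By facts 1–3, any change of position from $A_t$ lowers the mover's proxy by at least $\rho$. So the process leaves $A_t$ at rate $O(1)$ from each of its states. Let

$$E_q=\{a\in A_t:y_q\not\equiv t\}\qquad(1\le q\le r+1).$$

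When $j$ revises in $A_t$, the process remains in $A_t$ with probability bounded away from zero. By fact 1, her new bit $x_j$ is uniform and independent of her other variables. So the process enters $E_{r+1}$ at rate $\gtrsim\lambda_j$ from the rest of $A_t$. It leaves $E_{r+1}$ at rate at most $\lambda_j+\lambda_k+O(1)$. By (7),

$$\nu(A_t)\lesssim e^{\beta\gamma}\nu(E_{r+1}).$$

Now let $1\le q\le r$. On $E_{q+1}$, player $l_q$ knows that $g=1$ whatever she does, so she chooses uniformly among her actions. Hence the process enters $E_q$ at rate at least $\lambda_{l_q}/2$ from $E_{q+1}\setminus E_q$. It leaves $E_q$ at rate at most $\lambda_{l_q}+O(1)$. By (7), $\nu(E_{q+1})\lesssim\nu(E_q)$. Combining these bounds,

$$\nu(E_1)\gtrsim e^{-\beta\gamma}\nu(A_t).$$

On $E_1$, fact 2 shows that player $m$ values staying at $v_t-\eta$, moving to $B_t$ at $v_t-\rho-\eta$, and all other positions at $0$. She therefore moves to $B_t$ with probability $\gtrsim e^{-\beta\rho}$. This proves (a).

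Lemma 10 now gives $Q^-(c)\le3\rho+2\eta+\gamma+\delta$. Letting $\delta\downarrow0$ and then $\eta\downarrow\gamma$ completes the proof. ∎

### Proof of Theorem 6

Both parties to an exposed failure belong to the core. If the core is complete, there are no exposed failures, and part 1 follows from Theorem 3.

For part 2, take $\eta>0$ with $7\eta<\min\{\epsilon,\xi,1\}$. Use a staircase with step $\delta<\eta/2$, floor $6\eta$, and

$$W=v_t-\eta g\ \text{ on }A_t,\qquad W=v_t-2\delta-\eta g\ \text{ on }B_t.$$

Here $g$, specified below, takes values in $[0,5]$ and does not depend on the position of $m'$. The game belongs to $\mathcal G_\epsilon$, and $W>0$ outside $Z$.

With her other variables fixed, the list of payoffs that $m'$ associates with $A_s$ strictly dominates her list for any other position. So under any acceptable evaluator, each of her best replies leads into $A_s$. No best reply leaves $A_T$, since every other position of $m$ leads into $Z$.

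We will choose $g$ so that, for each $t<T$, a sequence of best replies leads from any state of $A_t$ into $B_t$. Then all recurrent classes of the best-reply process lie in $A_T$. At equal rates, the limit of $\nu$ is stationary for that process. So all stable states lie in $A_T$ and have welfare less than $7\eta$.

*Case 1: some public player $m$ observes players $j$ and $k$ with $k$ hidden from $j$.* Let $m'$ be another public player. Give $j$ and $k$ bits, and let $g$ be the indicator that $x_j+x_k\not\equiv s\pmod2$. Up to order, the lists of player $j$ do not depend on $x_j$. So in $A_t$ she has a best reply that stays in $A_t$ and makes $g=1$. Player $m$ then compares $v_t-\eta$ with $v_t-2\delta$, and moves to $B_t$.

*Case 2: there is no such public player.* Let $m,m'$ be distinct public players. The set $N_m$ is then complete, so it is not the core. Since $M\subseteq N_m\subseteq C$, some $l\in O_m$ observes a player $k\notin N_m$. Player $l$ observes both $m$ and $k$, so she is not public, as otherwise Case 1 would apply.

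Give $m$ and $k$ variables $x_m,x_k\in\mathbb Z_3$, and give $l$ a bit $y$. Define $g$ by

$$
\begin{array}{c|ccc} x_m+x_k \bmod 3&0&1&2\\ \hline y\equiv s \pmod 2&0&2&4\\ y\not\equiv s\pmod 2&5&1&3\end{array}
$$

Whatever $x_m$ is, player $m$ faces the list of $g$-values $(0,2,4)$ if $y\equiv s$, and $(1,3,5)$ otherwise.

Suppose that the state is in $A_t$ with $y\equiv t$. Then it is a best reply for $m$ to keep her position and make $x_m+x_k=1$. Player $l$ observes all the variables, so she then strictly prefers to flip $y$.

Once the state is in $A_t$ with $y\not\equiv t$, the sorted list of $m$ for $B_t$ exceeds her sorted list for $A_t$ by $\eta-2\delta>0$ in every entry. She therefore moves to $B_t$. ∎

### Proof of Proposition 7

We may assume that $\epsilon<1$. For part 1, translate the given list to obtain $(\zeta_1,\dots,\zeta_d)$ with entries in $[-\epsilon,0]$, with maximum $0$, and with $f(\zeta)=-\sigma$, where $0<\sigma\le\epsilon$. Use a staircase with $m=3$, $m'=1$, floor $\epsilon$, and step $\delta<\sigma$. Let $\mathcal A_2=\{1,\dots,d\}$, and set

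$$W=v_t\ \text{ on }A_t,\qquad W=v_t+\zeta_{a_2}\ \text{ on }B_t.$$

Player 1's proxy is $v_t$ on $A_t$, $v_t-\sigma$ on $B_t$, and $0$ on $Z$. Outside $Z$, both $W$ and this proxy are at least $v_T-\epsilon>0$. This gives conditions (b), (c), and (d) of Lemma 10 with $\alpha=0$ and $\alpha'=\sigma-\delta$.

In $A_t$, Player 2 chooses uniformly, at rate $\lambda_2\ge1$. By (7), the set $E=\{a\in A_t:\zeta_{a_2}=0\}$ has $\nu(E)\gtrsim\nu(A_t)$. On $E$, moving to $B_t$ is a best reply for Player 3, which gives (a). Hence $Q^-(c)\le\epsilon+\delta$, and we let $\delta\downarrow0$.

For part 2, use the same $W$ with $\zeta=(0,-\epsilon)$. Give Player 1 the utility $W-\epsilon\mathbf 1\{a_2=1\}$, and give all other players the utility $W$. This is a potential game with potential $W$, and Player 2 changes Player 1's utility by at most $\epsilon$. The maximum evaluator gives Player 1 the proxies $v_t$ on $A_t$, $v_t-\epsilon$ on $B_t$, and $0$ on $Z$. The preceding argument applies with $\sigma=\epsilon$. ∎

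### Proof of Theorem 8

Under $f_\beta$ we have $p_i(a_i\mid a_{O_i})=\pi(a_i\mid a_{O_i})$. So Lemma 9 applies with $K=1$ and $\kappa=2L/R\le1/2$. In this range $\log\frac{1+\kappa}{1-\kappa}\le3\kappa$, which gives the bound $3\kappa L=6L^2/R$. ∎
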